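# A Short Proof of the Revenue Theorem for Correlation-Aware Affine Maximizer Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation-aware affine maximizer auction (CA-AMA) adds to each payment of an affine maximizer auction (AMA) a term determined by the other bids. Sun, Xia, Chu and Deng (2026) compare the two families for a single item. Their main theorem says that the added term gains nothing for deterministic auctions with independent bidders. It also gives correlated distributions on which a deterministic CA-AMA is optimal, deterministic AMAs earn an arbitrarily small share of the optimum, and randomized AMAs are suboptimal at every menu size. In this paper, we give a short, self-contained proof of the whole theorem, with no case analysis. The independent part follows from raising one boost. The two negative results follow together from one chord inequality for a convex function. The argument also gives a revenue gap that is uniform over all AMAs of a given menu size, which we show fails for the original distribution.

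## 1. Introduction

Affine maximizer auctions (Roberts, 1979) satisfy dominant-strategy incentive compatibility (DSIC) and individual rationality (IR) for all parameter values. This has made them a standard search space in automated mechanism design (Sandholm & Likhodedov, 2015; Curry et al., 2023; Duan et al., 2023). Sun et al. (2026) enlarge the family by charging each bidder an extra amount that depends only on the other bids. Their Theorem 3.3 describes the effect of this change on single-item revenue.

The only proof we know of is the original one, which consists of three separate arguments:

- For independent bidders, it shows that at most one bidder can face a positive extra charge, shifts the boosts, and compares payments according to who wins.
- For deterministic AMAs, it proves a monotonicity lemma, splits into two cases, and integrates against an equal-revenue density.
- For randomized AMAs, it proves a second lemma that counts the changes of allocation, and splits into two further cases.

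We reduce the first argument to one inequality that holds for every bidder. We replace the other two by a single observation: *while the selected menu entry stays fixed, a bidder's payment is convex in the other bids*. A convex price cannot follow a square root across many scales, as the next example suggests.

**Example 1.1.** Two bidders have valuations $(v_1,v_2)=(t,t^2)$, where $t\in\{1/2,1/4,1/8,\dots\}$.

Offering bidder 1 the price $\sqrt{v_2}$ collects the entire surplus at every $t$. A constant price $a$ collects the fraction $a/t$, and only when $t\ge a$. A linear price $v_2/b$ collects the fraction $t/b$, and only when $t\le b$. For each of the last two prices, the fractions sum to at most $2$ over all $t$. By convexity, one menu entry of an AMA can charge bidder 1 no more than these two prices combined. An AMA with $S$ entries therefore captures only $O(S)$ scales' worth of surplus, whether or not it is deterministic.

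Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. Appendix A discusses earlier work and the ideas we borrow from it. Appendix B contains the complete proofs.

## 2. Preliminary

One item is offered to bidders $[n]=\{1,\dots,n\}$. The valuation profile $V=(v_1,\dots,v_n)\in[0,1]^n$ has distribution $\mathcal F$, with closed support $\operatorname{supp}(\mathcal F)$. We call $\mathcal F$ *bidder-independent* if it is a product distribution. The profile $(x,V_{-i})$ is $V$ with $v_i$ replaced by $x$.

### 2.1. Revenue-Maximizing Auctions

A mechanism maps each bid profile to winning probabilities $g_i\ge0$ with $\sum_i g_i\le1$, and to payments $p_i$. Bidder $i$ has utility $u_i=v_ig_i-p_i$. The mechanism is DSIC if truthful bidding maximizes $u_i$ whatever the others bid. Following Sun et al., it is IR if all truthful utilities are nonnegative on $\operatorname{supp}(\mathcal F)$. Summing the IR constraints gives

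$$
\sum_i p_i(V)\le\max_i v_i\qquad\text{for }V\in\operatorname{supp}(\mathcal F).\tag{1}
$$

We write $\mathrm{REV}_{\mathcal F}$ for the supremum of $\mathbb E\sum_i p_i(V)$ over DSIC and IR mechanisms.

### 2.2. AMAs and CA-AMAs

An AMA has a menu of $S$ feasible allocation vectors $A_k$, weights $w_i>0$ and boosts $\lambda_k\in\mathbb R$. Put

$$
\mathrm{asw}(k;V)=\sum_i w_iv_i(A_k)_i+\lambda_k,\qquad W(V)=\max_k\mathrm{asw}(k;V).
$$

The function $W$ is convex and nondecreasing. The auction selects an entry $k$ attaining $W(V)$, with ties broken in a fixed order, and charges

$$
p_i^{\mathrm{AMA}}(V)=\frac{W(0,V_{-i})-\mathrm{asw}\big(k;(0,V_{-i})\big)}{w_i}\ \ge 0.\tag{2}
$$

A report that leads to entry $k'$ gives bidder $i$ utility $\big(\mathrm{asw}(k';V)-W(0,V_{-i})\big)/w_i$. Hence the auction is DSIC, and the truthful utility is

$$
u_i^{\mathrm{AMA}}(V)=\frac{W(V)-W(0,V_{-i})}{w_i}\ \ge 0.\tag{3}
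$$

In particular, $0\le p_i^{\mathrm{AMA}}(V)\le v_i(A_k)_i$ at every profile.

A CA-AMA allocates as an AMA does and charges $p_i^{\mathrm{AMA}}(V)+p_i^{\mathrm{Cor}}(V_{-i})$, where $p_i^{\mathrm{Cor}}$ is measurable. Bidder $i$ cannot influence the added term, so DSIC persists. IR must be imposed as a constraint.

An auction of either kind is *deterministic* if its menu consists of the $n+1$ integral allocations: entry $0$ keeps the item, and entry $i$ gives it to bidder $i$. We write $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F}$, $\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}$ and $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}$ for the suprema of expected revenue over AMAs of menu size $S$, deterministic AMAs, and deterministic IR CA-AMAs, respectively.

## 3. Revenue of AMA and CA-AMA

This section first bounds the revenue of an arbitrary AMA on the profiles of Example 1.1. It then states the theorem and explains how each part follows.

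### 3.1. AMA Fails on a Parabola

Let $n\ge2$ and $T=\{2^{-j}:j\ge1\}$. For $t\in T$, put $V^t=(t,t^2,0,\dots,0)$. The fraction of the surplus that a given AMA collects at $V^t$ is

$$
r(t)=\frac1t\sum_i p_i^{\mathrm{AMA}}(V^t)\in[0,1].
$$

**Lemma 3.1.** *Every AMA of menu size $S$ satisfies $\sum_{t\in T}r(t)\le4S+1$.*

We now spread the expected surplus evenly over many scales, while leaving some at every scale. For an integer $N\ge1$, let $\mathcal F_N$ be the distribution of $V^t$ when

$$
\Pr[t=2^{-j}]=c\,2^{-|j-N|}\qquad(j\ge1),
$$

where $c>0$ is the normalizing constant. Scale $j$ contributes $s_j=c\,2^{-j-|j-N|}$ to the expected surplus, so

$$
s_1=\dots=s_N>s_{N+1}>s_{N+2}>\dots>0,\qquad \mathbb E\max_i v_i=\sum_{j\ge1}s_j.\tag{4}
$$

By Lemma 3.1, an AMA earns at most the sum of the $4S+1$ largest contributions.

**Proposition 3.2.** *For all $N$ and $S$, we have $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F_N}\le s_1+\dots+s_{4S+1}$.*

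### 3.2. The Effect of Correlation-Aware Payment

**Theorem 3.3** (stated by Sun et al., 2026, Theorem 3.3). *Consider one item and $n$ bidders.*

1. *Every bidder-independent $\mathcal F$ satisfies $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}$.*
2. *For $n\ge2$ and $\epsilon>0$, there is a single distribution $\mathcal F$ such that*

$$
\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}_{\mathcal F},\qquad
\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}\le\epsilon\,\mathrm{REV}_{\mathcal F},\qquad
\mathrm{REV}^{\text{S-AMA}}_{\mathcal F}<\mathrm{REV}_{\mathcal F}\ \text{ for every }S.
$$

For the first part, we raise the boost for keeping the item to just below the value of $W$ at the lowest profile. No allocation on the support changes, and the payments rise enough to replace all the correlation-aware terms, up to an arbitrarily small loss.

For the second part, we take $\mathcal F=\mathcal F_N$. A CA-AMA earns the whole series in (4), while Proposition 3.2 confines an AMA to a partial sum. That partial sum is always smaller than the series, and it is a small share of the series when $S=n+1$ and $N$ is large.

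The original statement leaves the condition $n\ge2$ implicit, but the condition is necessary. With one bidder, every distribution is bidder-independent. For $\epsilon<1$, the first part and the first two conclusions of the second part would then force $\mathrm{REV}_{\mathcal F}=0$, contradicting the third.

**Comparison with the Original Construction.** The new distribution yields two further conclusions at no cost. First, Proposition 3.2 gives $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F_N}\le\frac{4S+1}{N}\mathrm{REV}_{\mathcal F_N}$. The arbitrarily small share therefore extends to randomized AMAs of any prescribed menu size.

Second, our gap $\sum_{j>4S+1}s_j$ does not depend on the menu entries, weights or boosts. The original argument treats one randomized AMA at a time, and its gap depends on that AMA. On the original distribution, the supremum $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F}$ in fact equals $\mathrm{REV}_{\mathcal F}$ for every $S\ge2$ (Remark B.1). Our proof establishes the last clause of the theorem for the supremum, and hence also for each individual AMA.

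## 4. Conclusion

We have proved the revenue theorem for CA-AMA from two elementary properties of the maximum affine welfare $W$. In a deterministic single-item auction, each term of the maximum involves at most one bid, and this settles the independent case. For any menu, $W$ is convex, and this gives both separations under correlation. The first property fails with several items, so our argument does not decide the conjecture of Sun et al. on independent multi-item auctions.

## A. Detailed Related Work

### A.1. Affine Maximizer Auctions

The model and the statement of Theorem 3.3 are due to Sun et al. (2026), the closest earlier work. Our proof of the first part uses their change of parameters, since lowering all bidders' boosts equally, as they do, is equivalent to raising the boost for keeping the item. Our contribution to that part is the verification. It treats all bidders alike, covers ties, and does not assume that an optimal CA-AMA exists.

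Bounding an extra charge by the utility of a bidder's weakest type goes back to Krishna and Perry (1998). Balcan et al. (2023) develop this idea for affine maximizers.

### A.2. Menu Size

Briest et al. (2015) and Hart and Nisan (2019) use valuations at geometrically separated scales to separate simple from optimal mechanisms for one buyer and several goods. Hart and Nisan also bound revenue one menu entry at a time (their Proposition 3.1). We borrow both ideas. In their setting each entry has one price, whereas the price of an AMA entry varies with the other bids. The chord inequality in the proof of Lemma 3.1 controls this variation.

### A.3. Auctions with Correlated Bidders

Crémer and McLean (1988) showed how correlation permits full surplus extraction under interim IR. Letting one bid reveal another bidder's equal-revenue valuation is a familiar device. Adamczyk et al. (2015, Theorem 1) use it with identical valuations, and Sun et al. use it with a decreasing linear relation. We place the valuations on a parabola instead. On its support, our optimal auction agrees with the lookahead auction of Ronen (2001). The proofs below do not rely on any result from these works.

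## B. Proofs for Section 3

**Lemma 3.1.** *Every AMA of menu size $S$ satisfies $\sum_{t\in T}r(t)\le4S+1$.*

*Proof.* At $V^t$, bidders $2,\dots,n$ pay at most $t^2$ in total. They therefore contribute at most $\sum_{t\in T}t=1$ to the sum. It remains to show that bidder 1 contributes at most $4$ for each menu entry $k$.

Let $B\subset T$ be any nonempty finite set of values $t$ for which $k$ is selected at $V^t$. Put $a=\min B$ and $b=\max B$. By (2), bidder 1 pays $P(t^2)$ at each $t\in B$, where

$$
P(x)=\frac{W(0,x,0,\dots,0)-\mathrm{asw}\big(k;(0,x,0,\dots,0)\big)}{w_1}.
$$

The function $P$ is convex, being a convex function minus an affine one. No bidder pays more than their valuation, so $P(a^2)\le a$ and $P(b^2)\le b$.

For $t\in B$, write $t^2=(1-\theta)a^2+\theta b^2$ with $\theta\in[0,1]$. Then $\theta\le t^2/b^2$, and convexity gives

$$
P(t^2)\le(1-\theta)a+\theta b\le a+\frac{t^2}{b}.
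$$

The elements of $B$ are distinct powers of two in $[a,b]$. Hence

$$
\sum_{t\in B}\frac{P(t^2)}{t}\le\sum_{t\in B}\frac at+\sum_{t\in B}\frac tb\le2+2=4.
$$

All terms are nonnegative and $B$ was arbitrary, so the bound also holds for the sum over all $t$ at which $k$ is selected. ∎

**Proposition 3.2.** *For all $N$ and $S$, we have $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F_N}\le s_1+\dots+s_{4S+1}$.*

*Proof.* Fix an AMA of menu size $S$, and put $M=4S+1$ and $r_j=r(2^{-j})\in[0,1]$. The sequence $s_j$ is positive and nonincreasing, and $\sum_j r_j\le M$ by Lemma 3.1. The expected revenue is therefore

$$
\sum_j s_jr_j=\sum_j(s_j-s_M)r_j+s_M\sum_j r_j\le\sum_{j\le M}(s_j-s_M)+Ms_M=\sum_{j\le M}s_j.\qquad∎
$$

**Theorem 3.3, first part.** *Every bidder-independent $\mathcal F$ satisfies $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}$.*

*Proof.* Taking $p^{\mathrm{Cor}}=0$ gives "$\ge$". For the converse, fix a deterministic IR CA-AMA, so that

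$$
W(V)=\max\{\lambda_0,\ w_1v_1+\lambda_1,\ \dots,\ w_nv_n+\lambda_n\}.
$$

Let $\ell_i$ be the least point in the support of $v_i$, and put $L=(\ell_1,\dots,\ell_n)$. Given $\eta>0$, form an AMA by dropping $p^{\mathrm{Cor}}$ and replacing $\lambda_0$ with $\max\{\lambda_0,W(L)-\eta\}$. Denote its payments by $p'_i$. Its maximum affine welfare is $W'=\max\{W,\,W(L)-\eta\}$.

Fix $V\in\operatorname{supp}(\mathcal F)$ and a bidder $i$. Since $W(V)\ge W(L)>W(L)-\eta$, the two auctions have the same maximum and the same maximizers at $V$. They thus choose the same allocation, and (3) gives

$$
w_i\big(p'_i(V)-p_i^{\mathrm{AMA}}(V)\big)=W'(0,V_{-i})-W(0,V_{-i}).\tag{5}
$$

By independence, $(\ell_i,V_{-i})\in\operatorname{supp}(\mathcal F)$. IR at this profile, together with (3), gives

$$
w_i\,p_i^{\mathrm{Cor}}(V_{-i})\le W(\ell_i,V_{-i})-W(0,V_{-i}).\tag{6}
$$

Finally, $w_i\ell_i+\lambda_i\le W(L)$, so

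$$
W(\ell_i,V_{-i})=\max\{W(0,V_{-i}),\ w_i\ell_i+\lambda_i\}\le W'(0,V_{-i})+\eta.\tag{7}
$$

Combining (5)–(7) yields

$$
p_i^{\mathrm{AMA}}(V)+p_i^{\mathrm{Cor}}(V_{-i})\le p'_i(V)+\eta/w_i.
$$

Summing over $i$ and taking expectations, the CA-AMA earns at most $\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}+\eta\sum_i1/w_i$. Now let $\eta\to0$. ∎

**Theorem 3.3, second part.** *Let $n\ge2$, $\epsilon>0$ and $\mathcal F=\mathcal F_N$ with $N\ge(4n+5)/\epsilon$. Then $\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}_{\mathcal F}$, $\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}\le\epsilon\,\mathrm{REV}_{\mathcal F}$, and $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F}<\mathrm{REV}_{\mathcal F}$ for every $S$.*

*Proof.* Take the second-price auction, which is the deterministic AMA with unit weights and zero boosts. Add $p_1^{\mathrm{Cor}}(V_{-1})=\sqrt{v_2}-v_2\ge0$, and set $p_i^{\mathrm{Cor}}=0$ for $i\ge2$.

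At $V^t$, bidder 1 wins and pays $t^2+(t-t^2)=t$, while the others pay nothing. At the origin, the only other point of the support, all payments vanish. This CA-AMA is therefore IR and attains equality in (1). By (4),

$$
\mathrm{REV}^{\text{D-CA}}_{\mathcal F}=\mathrm{REV}_{\mathcal F}=\sum_{j\ge1}s_j\ge Ns_1.
$$

A deterministic AMA has $n+1$ entries, so Proposition 3.2 gives

$$
\mathrm{REV}^{\text{D-AMA}}_{\mathcal F}\le(4n+5)s_1\le\epsilon Ns_1\le\epsilon\,\mathrm{REV}_{\mathcal F}.
$$

For every $S$, the same proposition gives

$$
\mathrm{REV}_{\mathcal F}-\mathrm{REV}^{\text{S-AMA}}_{\mathcal F}\ge\sum_{j>4S+1}s_j>0.\qquad∎
$$

**Remark B.1** (The original distribution). This remark justifies the comparison in Section 3.2 and is not used in the proof. Sun et al. draw $v_1$ from an equal-revenue distribution on $[\alpha,1]$ and set $v_i=\beta(1-v_1)$ for $i\ge2$, where $0<\beta<\alpha<1$.

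For $0<\tau<\alpha$, consider the AMA with two entries: the zero allocation with boost $0$, and $(1-\tau,\tau,0,\dots,0)$ with boost $\tau-1$. Let $w_1=1/(1-\tau)$ and $w_2=1/(\tau\beta)$, and let the other weights be $1$.

On the support, the second entry has affine welfare $v_1+v_2/\beta+\tau-1=\tau>0$, so it is selected. When bidder 1's bid is replaced by $0$, its affine welfare becomes $\tau-v_1<0$. By (2), bidder 1 pays $(1-\tau)(v_1-\tau)$. As $\tau\to0$, the expected revenue tends to $\mathbb E\,v_1$, which is the upper bound given by (1). Adding entries with sufficiently negative boosts changes nothing. Thus this distribution has $\mathrm{REV}^{\text{S-AMA}}_{\mathcal F}=\mathrm{REV}_{\mathcal F}$ for every $S\ge2$.
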